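# The decidability boundary of differentially private *k*-anonymity for Markov query streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

A user of a location-based service can hide each query among $k-1$ dummies. For a single query, Wang et al. gave a simple condition for perfect differentially private $k$-anonymity (0-DPkA) and a linear program for the least privacy budget $\epsilon$. This paper studies the same questions when queries follow a known finite Markov chain, the provider keeps all reports, and the guarantee must hold for every stream length. For an online client with $\epsilon=0$, we give a sufficient and necessary condition that is testable in polynomial time for fixed $k$. If the client knows the stream in advance, or if $\epsilon>0$, the problem is undecidable.

With advance knowledge and $k=2$, no algorithm distinguishes periodic chains of known phase that allow $\epsilon=0$ from those on which every mechanism, on long streams, exposes a query with overwhelming probability. For a larger fixed $k$, none distinguishes $\epsilon=0$ from $\epsilon\geqslant\ln 2$, even on stationary, irreducible, aperiodic chains. For an online client, another fixed $k$ and periodic chains of known phase, none distinguishes a prescribed positive budget from an unbounded one. As a by-product, it is undecidable whether copies of a finite Markov chain can be coupled so that they never meet.

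**Keywords** $k$-Anonymity · Differential privacy · Query privacy · Markov chain · Coupling · Undecidability

## 1 Introduction

Dummy queries protect *query privacy* in location-based services (LBS) without a trusted server and without loss of accuracy. The client reports $k$ query interests, one of which is real, and discards the answers it does not need. Wang et al. [18] made this precise through differentially private $k$-anonymity (DPkA), which requires the posterior probabilities of the reported interests to be within a factor $e^\epsilon$ of each other. They settled the case of one query. The budget $\epsilon=0$ is achievable exactly when no interest has prior probability above $1/k$, and otherwise a linear program finds the least budget.

Real users send many queries, and a provider can use the dependence between them to eliminate dummies [7, 16]. The usual model of this dependence is a Markov chain [10, 19, 20]. One would therefore like both tools of [18] for Markov chains: a test for perfect anonymity and an algorithm for the best budget.

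This paper determines when such tools exist. We distinguish *online* clients, which report each query as it arises, from *offline* clients, which know the whole stream, as when a planned trip is queried or a log is released. The chain is finite, has rational probabilities and is known to everyone. A budget is *sustainable* if it can be achieved for every stream length.

The contributions are as follows.

- For online clients, we give a sufficient and necessary condition for 0-DPkA. It is decidable in polynomial time for fixed $k$ (Theorem 1).
- For offline clients and $k=2$, we prove an undecidable gap. Either 0-DPkA is sustainable, or every mechanism on a long stream almost certainly exposes some query. The chains are irreducible and periodic, and their starting phase is known (Theorem 3(a)).
- For offline clients and one larger fixed $k$, the gap between $\epsilon=0$ and $\epsilon\geqslant\ln2$ is undecidable even for stationary, irreducible, aperiodic chains (Theorem 3(b)).
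- For online clients, one fixed $k$ and any $\epsilon_0>0$, it is undecidable whether $\epsilon_0$ is sustainable or no finite budget is. These chains are again irreducible and periodic with known phase (Theorem 4).

In all three negative results, the number of interests is bounded by an absolute constant.

Familiar undecidability proofs for probabilistic systems rely on a prescribed observation map that hides the state. Here the state is the query itself, and the client is free to design the observations. Essentially the only constraint is that the dummies must differ from the real query and from each other. Moreover, a state where two trajectories could meet forgets which of them arrived. The main work, in Section 4, is to make this weak and forgetful constraint carry a computation.

Section 2 gives preliminaries. Section 3 defines the problem and solves the decidable case. Sections 4 and 5 treat offline and online mechanisms. Section 6 reviews related work, and Section 7 concludes.

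## 2 Preliminary

This section presents the adversary model, the undecidable problem from which we reduce, and the notation.

### 2.1 Adversary model

Let $I$ be a finite set of query interests. The queries $X_1,\dots,X_T$ form a Markov chain on $I$ with rational initial distribution $p$ and rational transition matrix $P$. At time $t$ the client reports a set $S_t\subseteq I$ of exactly $k$ interests that contains $X_t$. The adversary is the provider. It knows $p$, $P$ and the mechanism, and it sees the *transcript* $S=(S_1,\dots,S_T)$. Its posterior is $b_t(x)=\Pr(X_t=x\mid S)$.

### 2.2 Post's correspondence problem

An *instance* consists of five pairs of words $(a_i,a_i')$ over $\{1,2\}$. A *solution* is a nonempty sequence $i_1,\dots,i_n$ with $a_{i_1}\cdots a_{i_n}=a'_{i_1}\cdots a'_{i_n}$. It is undecidable whether an instance has a solution [13].

The next lemma puts this fact in the form we need. It adapts classical encodings from the theory of probabilistic automata [5, 6, 14, 17]. For vectors indexed by $\mathbb Z_d$, let $u$ be the uniform row vector, $\mathbf 1$ the all-ones column, and $\Pi$ the rotation that moves index $q$ to $q+1$. For a matrix $M$ and a binary word $w=w_1\cdots w_n$, put

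$$M_c=\Pi^cM\quad(c=0,1),\qquad M_w=M_{w_1}\cdots M_{w_n},\qquad Z(w)=uM_w\mathbf 1 .$$

**Lemma 1** *There is a constant $d\geqslant4$ with the following property. From an instance and a rational $\eta>0$, one can compute a rational $d\times d$ matrix $M$, with positive entries within $\eta$ of $1/d$, such that*

1. *if the instance has no solution, then $Z(wc)\geqslant Z(w)$ for every word $w$ and letter $c$;*
2. *if it has a solution, then $\inf_w Z(w)=0$.*

*Proof* Call $00\,1^{i_1}\,0\,1^{i_2}\,0\cdots0\,1^{i_n}\,00$ a *code word*, where $n\geqslant1$ and $1\leqslant i_j\leqslant5$. Let $\nu$ and $\nu'$ be the base-3 values of its two concatenations, and put $g=2(\nu-\nu')^2-1$. Then $g=-1$ on codes of solutions and $g\geqslant1$ on other code words. Put $g=0$ on all remaining words.

Appending a pair acts linearly on $(1,\nu,\nu')$, hence on its tensor square, and $g$ is linear in that square. Take the product with a finite automaton that parses code words. This gives integer $m\times m$ matrices $B_0,B_1$, a row $\alpha$ and a column $\beta$ with $g(v)=\alpha B_v\beta$. The dimension $m$ does not depend on the instance.

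Let $d=2m+2$. Let $F$ be the $m\times d$ matrix whose $i$th row has $+1$ at index $2i$, $-1$ at index $0$, and zeros elsewhere. Define $d\times m$ matrices $\Phi_0,\Phi_1$ as follows: $(y\Phi_c)_i$ is $y(2i+c)$ minus the average of $y$ over the indices of parity $c$. Put $G=\Phi_0B_0+\Phi_1B_1$. Then $F\mathbf 1=0$, $uG=0$ and $F\Pi^cG=B_c$. Set

$$M=\mathbf 1(u+\theta\alpha F)+\theta G(\beta u+F),$$

with a rational $\theta\in(0,1)$ small enough that the entries are as required. For a scalar $z$ and a row $x$,

$$(zu+xF)M_c=(z+\theta xB_c\beta)\,u+\theta(z\alpha+xB_c)F .$$

Starting from $z=1$, $x=0$ and writing $z_n=Z(w_1\cdots w_n)$, we obtain

$$z_n=z_{n-1}+\sum_{j=1}^{n-1}\theta^{\,n-j+1}z_{j-1}\,g(w_{j+1}\cdots w_n).$$

All $z_j$ are positive because $M$ is positive. If there is no solution then $g\geqslant0$, which proves the first claim. If $v$ codes a solution, the only code words occurring in $(0v)^r$ are the $r$ displayed copies of $v$. Hence $Z((0v)^r)=(1-\theta^{|v|+1})^r$, which tends to 0. □

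### 2.3 Notation and description

Table 1 collects the recurring symbols.

**Table 1** Notation

| Notation | Description |
|---|---|
| $I,\ p,\ P$ | interests, initial distribution, transition matrix |
| $T,\ k$ | stream length, size of each report |
| $X_t,\ S_t$ | real query and report at time $t$ |
| $b_t$ | posterior of $X_t$ given the transcript |
| $d,\ M_c,\ Z(w)$ | dimension, matrices and word weights of Lemma 1 |
| $u$ | uniform distribution on $d$ indices |

## 3 Differentially private *k*-anonymity for query streams

We first define the problem and explain why linear programming does not solve it. We then solve the online case with $\epsilon=0$ and relate the offline case to couplings.

### 3.1 Problem definition

**Definition 1** (Mechanism) An *offline* mechanism is any randomized map from $(X_1,\dots,X_T)$ to a transcript with $X_t\in S_t$ and $|S_t|=k$. It is *online* if each $S_t$ is determined by $X_1,\dots,X_t$ and randomness independent of the stream.

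**Definition 2** (DPkA for streams) The *loss* of a transcript is

$$\max_{t\leqslant T}\ \max_{x,y\in S_t}\ \ln\frac{b_t(x)}{b_t(y)},$$

taken to be infinite if a reported interest has posterior 0. A mechanism achieves $\epsilon$-DPkA if every transcript of positive probability has loss at most $\epsilon$. The budget $\epsilon$ is *sustainable* if such a mechanism exists for every $T$.

For $T=1$ this is the notion of [18]. The inequalities $b_t(x)\leqslant e^\epsilon b_t(y)$ are preserved by averaging. They therefore also hold given any prefix of the transcript that includes $S_t$.

### 3.2 A naïve solution

For fixed $T$ and rational $e^\epsilon$, feasibility is a linear program in the variables $\Pr(S\mid X)$. Being online is also a linear condition on these variables. One can thus try $T=1,2,\dots$ and stop at the first infeasible program. This detects every unsustainable budget, but it never confirms a sustainable one.

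### 3.3 A special case: online clients with $\epsilon=0$

**Definition 3** (Supported $k$-set) A $k$-set $A$ is *supported* by a family $\mathcal F$ of $k$-sets if there is a random injection $\varphi:A\to I$ with $\varphi(A)\in\mathcal F$ and $\Pr(\varphi(x)=y)=P(x,y)$ for all $x\in A$, $y\in I$.

Let $\mathcal F_1$ contain all $k$-sets, and let $\mathcal F_{j+1}$ contain those supported by $\mathcal F_j$. These families decrease, so they reach a limit $\mathcal F_*$ within $\binom{|I|}{k}$ steps.

**Theorem 1** *Online 0-DPkA is achievable at length $T$ if and only if $kp$ is a convex combination of indicator vectors of members of $\mathcal F_T$. It is sustainable if and only if the same holds for $\mathcal F_*$. For fixed $k$, this is decidable in polynomial time.*

*Proof* Take an online 0-DPkA mechanism and condition on a prefix ending in $S_t=A$. Then $X_t$ is uniform on $A$, and $X_{t+1}$ is drawn from $P(X_t,\cdot)$. Given also $S_{t+1}=A'$, the pair $(X_t,X_{t+1})$ has uniform marginals on $A$ and $A'$. So $k$ times its law is doubly stochastic and, by Birkhoff's theorem, is a mixture of bijections $A\to A'$. Averaging over $A'$ shows that $A$ is supported by the possible next reports. Backward induction gives $S_1\in\mathcal F_T$, and $kp$ is the mean indicator vector of $S_1$.

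Conversely, draw $S_1$ from the convex combination. Draw successive injections $\varphi_t$ from Definition 3, with $S_{t+1}=\varphi_t(S_t)\in\mathcal F_{T-t}$. Choose $X_1$ uniformly in $S_1$ and put $X_{t+1}=\varphi_t(X_t)$. Then $X$ is the given chain, and each $X_t$ is uniform on $S_t$ given the transcript. An online client produces the same joint law by drawing $S_1$ conditioned on containing $X_1$, and each $\varphi_t$ conditioned on $\varphi_t(X_t)=X_{t+1}$.

Each support test, and the final test on $kp$, is a linear program with at most $|I|^k$ variables. □

For $T=1$ the condition is equivalent to $\max_xp(x)\leqslant1/k$, as in [18].

### 3.4 Dummies as non-colliding copies

**Definition 4** (Separable chain) The chain $(p,P)$ is *$k$-separable* if for every $T$ there is a joint law of $k$ *walkers*, each distributed as $(X_1,\dots,X_T)$, no two of which are ever in the same state at the same time.

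Call a possible transition $x\to y$ *simple* if $y$ is the only successor of $x$, or $x$ is the only predecessor of $y$.

**Lemma 2** *Consider a transcript of finite loss in which all possible transitions from $S_t$ to $S_{t+1}$ are simple. They form a perfect matching in each of the following cases:*

- *(a) $k=2$;*
- *(b) the loss is less than $\ln2$;*
- *(c) every member of $S_t$ has one successor, or every member of $S_{t+1}$ has one predecessor.*

*Proof* All reported interests have positive posterior, so the bipartite graph of these transitions has no isolated vertex. Every edge has an endpoint of degree one, so the graph is a disjoint union of stars. Both sides have $k$ vertices. If the graph is not a matching, each side therefore contains the centre of a star with at least two leaves. This is impossible under (a) or (c).

The posterior of a centre is the sum of the posteriors of its leaves. Hence $\max b_t\geqslant2\min b_{t+1}$ and $\max b_{t+1}\geqslant2\min b_t$, with extremes taken over the reports. Multiplying these inequalities shows that the loss is at least $\ln 2$, contrary to (b). □

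For an irreducible chain, an *equilibrium start* is the stationary distribution conditioned on one cyclic class. If the chain is aperiodic, this is the stationary distribution itself.

**Theorem 2** *If $(p,P)$ is $k$-separable, then offline 0-DPkA is sustainable. Suppose instead that it is not $k$-separable, that $P$ is irreducible with only simple transitions, and that $p$ is an equilibrium start. Then there is $\gamma>0$ such that, for all large $T$ and every mechanism, with probability at least $1-e^{-\gamma T}$ the loss is at least $\ln 2$, and at least $\gamma T$ if $k=2$.*

*Proof* Given non-colliding walkers, permute them uniformly at random. Let the real stream be the first walker, and sample the others conditionally on it. Report their positions. Given the unordered family of trajectories, each is the real one with probability $1/k$, so the loss is 0.

Now suppose that no coupling exists at length $n$, and let $\mu$ be the law of $(X_1,\dots,X_n)$. By compactness, there is $\delta>0$ such that no law on non-colliding $k$-tuples of $n$-step trajectories has all its marginals within total variation distance $\delta$ of $\mu$.

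Let $r$ be the period. Call a trajectory *typical* if the empirical law of its length-$n$ windows starting at times $1,1+r,1+2r,\dots$ is within $\delta$ of $\mu$. There cannot be $k$ non-colliding typical trajectories, since their joint empirical law would contradict the choice of $\delta$.

The windows form a finite irreducible Markov chain with stationary law $\mu$. The empirical law of such a chain deviates by $\delta$ with exponentially small probability [9, Section 3.1]. So for some $\gamma>0$ and all large $T$, the stream is atypical with probability at most $e^{-3\gamma T}$. By Markov's inequality, with probability at least $1-e^{-\gamma T}$ the posterior of being atypical is at most $e^{-2\gamma T}$.

Take such a transcript. Suppose its loss is below $\ln2$, or that $k=2$ and its loss is finite. By Lemma 2, the posterior is carried by $k$ non-colliding trajectories. One of them is atypical, and one has posterior at least $1/k$. The loss is therefore at least $2\gamma T-\ln k$, which exceeds both $\gamma T$ and $\ln 2$ for large $T$. Both claims follow. □

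## 4 Offline mechanisms

This section builds, from an instance, chains that are separable exactly when the instance has no solution.

The idea is as follows. In each round a walker passes through one of two *sides*, each made of parallel lanes. A rare diagonal path crosses every lane of one side and so forces an accompanying walker onto the other. A sequence of diagonals thus dictates a binary word $w$ to the companion. We arrange that obeying $w$ is $Z(w)$ times as likely as dictating it.

Because the chain is Markov, the diagonal also picks up walkers and drops them in other lanes. This disturbance is an invertible linear map, and we cancel it at the end of the round.

### 4.1 The chain

We describe *stations* and *moves* between them. A move of duration $\ell\geqslant2$ runs through its own corridor of $\ell-1$ further states. Thus every transition is simple. Two walkers can meet in a corridor only if they met at its entrance station.

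Let $Q=\{1,\dots,d\}$ index the matrices of Lemma 1. The stations lie in consecutive layers:

- a first layer $\{h\}\cup Q$;
- layers $j=0,\dots,d+1$ of stations $(c,i,j)$, with side $c\in\{0,1\}$ and lane $i\in\{0,\dots,d+1\}$;
- a last layer $\{h'\}\cup\{q':q\in Q\}$.

The two stations $(0,d+1,d+1)$ and $(1,d+1,d+1)$ are identified and called $f$. Table 2 lists the moves of a round.

**Table 2** Moves of the offline construction

| Stage | From | To | Probability |
|---|---|---|---|
| 1 | $h$ | $(c,0,0)$ | $1/2$ for each $c$ |
| 1 | $q$ | $(c,q,0)$ | $\sigma_c(q)/2$ |
| 1 | $q$ | $(c,d+1,0)$ | $(1-\sigma_c(q))/2$ |
| 2 | $(c,i,j)$, $j\leqslant d$, $i\neq j$ | $(c,i,j+1)$ | $1$ |
| 2 | $(c,j,j)$, $j\leqslant d$ | $(c,j,j+1)$ or $(c,j+1,j+1)$ | $1/2$ each |
| 3 | any station of layer $d+1$ | $h'$ | $1/2$ |
| 3 | $(c,i,d+1)$, $i\leqslant d$ | $q'$ | $K_c(i,q)/2$ |
| 3 | $f$ | $q'$ | $1/(2d)$ |
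| 4 | $h'$ or $q'$ | $h$ | $1/2$ |
| 4 | $q'$ | $q$ | $1/2$ |
| 4 | $h'$ | $q$ | $1/(2d)$ |

A walker that enters lane $i\leqslant d$ reaches $f$ with probability $2^{i-d-1}$. From lane 0 this probability is $\lambda=2^{-d-1}$, and the path is the *diagonal* $(c,0,0),(c,1,1),\dots,f$.

For $0\leqslant i,i'\leqslant d$, let $L(i,i')$ be the probability that a walker entering lane $i$ ends stage 2 in lane $i'$, given that it misses $f$. The matrix $L$ is stochastic and upper triangular with positive diagonal, so it is invertible.

Let $m_c(q)$ be the $q$th row sum of $M_c$. Let $\widehat M_c$ be the $(d+1)\times d$ stochastic matrix whose row 0 is $u$ and whose row $q$ is $M_c(q,\cdot)/m_c(q)$. Define

$$K_c=L^{-1}\widehat M_c,\qquad \sigma_c(q)=\frac{\lambda\,m_c(q)}{1-2^{q-d-1}} .$$

The rows of $K_c$ sum to 1, and they tend to $u$ as $\eta\to0$. Fix $\eta$, depending only on $d$, so that $K_c$ is positive and $0<\sigma_c(q)<1$. Then

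$$(LK_c)(0,\cdot)=u,\qquad \sigma_c(q)\,(1-2^{q-d-1})\,(LK_c)(q,\cdot)=\lambda M_c(q,\cdot). \tag{1}$$

A round has $d+4$ moves. Put $D=3(d+4)$. We use two irreducible versions of the chain.

- **Periodic version, $k=2$.** Every move has duration 3. The start is the equilibrium start on $\{h\}\cup Q$.
- **Aperiodic version, $k=2D$.** Each move $h'\to q$ is split into three, of durations $2,3,4$ and conditional probabilities $1/8,3/4,1/8$. All other moves have duration 3. There are cycles of lengths $D$ and $D+1$, so the chain is aperiodic. The start is stationary.

Every round ends at $h$ with probability $1/2$ and has mean duration $D$. Hence $p(h)=1/k$ in both versions.

### 4.2 A necessary condition

**Lemma 3** *If the instance has a solution, then neither version is $k$-separable.*

*Proof* Fix a word $w$ of length $N$ and consider the following path. It starts at $1\in Q$ at time 1 and goes through lane $d+1$ of side 0 to $f$, $h'$ and $h$. In the $n$th of the next $N$ rounds, it takes the diagonal of side $1-w_n$ and then goes to $h'$ and $h$. Its probability is $C(\lambda/8)^N$, where $C>0$ does not depend on $w$.

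Suppose $k$ non-colliding walkers exist for this length. Since $p(h)=1/k$, one of them is at $h$ at time 1 almost surely. On the event that the first walker follows the path above, call the walker that starts at $h$ its *companion*.

Only a move out of $h'$ can have a duration other than 3, and the first walker occupies $h'$ whenever the companion reaches that layer. So the two move in step, and the companion is in $Q$ at time $D+1$.

A walker that enters lane $i$ of a side visits the diagonal station of that lane. In the $n$th subsequent round, the companion must therefore take side $w_n$. It must also miss $f$, $h'$ and $h$. By (1) and Table 2, such a round has transition weights $(\lambda/8)M_{w_n}$ on $Q$. A given walker does all this with probability at most

$$(\lambda/8)^N\max_q\,(M_w\mathbf 1)(q)\leqslant d\,(\lambda/8)^NZ(w).$$

A union bound over the walkers gives $C\leqslant kd\,Z(w)$ for every $w$. This contradicts Lemma 1. □

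### 4.3 Achieving 0-differentially private *k*-anonymity

Suppose now that the instance has no solution, so that $Z(wc)\geqslant Z(w)$ always. We move a pair of walkers so that each round starts with one of them, the *sweeper*, at $h$, and the other, the *carrier*, in $Q$. We also keep a word $w$. Initially $w$ is empty and the carrier is uniform on $Q$.

**Algorithm 1** *PairRound*

**Input:** a sweeper at $h$, a carrier in $Q$, a word $w$

1. The carrier follows stages 1 and 2 with fresh randomness. Let $c$ be its side. It *survives* if it misses $f$.
2. The sweeper takes side $1-c$. If the carrier survived, the sweeper takes the diagonal with probability $Z(w)/Z(wc)$. In all remaining cases it draws a fresh path from lane 0, conditioned on missing $f$.
3. A fair coin selects the walker that moves to $h'$. The other follows stage 3 conditioned on missing $h'$.
4. A second fair coin selects *keep* or *swap*. Keep sends $h'$ to $h$ and $q'$ to $q$. Swap sends $q'$ to $h$ and $h'$ to a uniform member of $Q$.
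5. If the old carrier survived, was not sent to $h'$, and the second coin gave keep, replace $w$ by $wc$. Otherwise make $w$ empty.

**Lemma 4** *If the instance has no solution, then both versions are $k$-separable.*

*Proof* We begin with the periodic version. The two walkers use opposite sides, at most one visits $f$, and exactly one visits each of $h'$ and $h$. So they never meet. It remains to show that each, viewed alone, is a Markov chain with matrix $P$.

The carrier's *run* is its trajectory since it last left $h$, $f$ or $h'$, or since the beginning. At the start of a round, let $\mathcal G$ consist of everything generated so far except the lanes and $Q$-values of this run. In particular, $\mathcal G$ contains $w$, all sides and survival outcomes, and the sweeper's entire past. We claim that

$$\text{given }\mathcal G,\text{ the carrier's position has law } uM_w/Z(w). \tag{2}$$

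This holds initially. If line 5 empties $w$, the new run began in the round just completed. A run that begins at $f$ or $h'$ receives a fresh uniform value. A run that begins at $h$ receives an independent value of law $u$, by the first identity in (1).

If line 5 appends $c$, the new information depends on the run only through its side and its survival. By the second identity in (1), the new conditional law is proportional to $uM_wM_c$. This proves (2).

The carrier follows stages 1 and 2 correctly by line 1. For the sweeper, condition on $\mathcal G$. The side $c$ is uniform. By (1) and (2), the carrier then survives with probability $\lambda Z(wc)/Z(w)$. The sweeper therefore takes the diagonal with probability exactly $\lambda$, and otherwise has the correct conditional law. Since $\mathcal G$ contains the sweeper's past, the same is true given that past alone. Lines 3 and 4 use independent fair coins and reproduce stages 3 and 4 for each walker. Hence both walkers follow $P$.

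For the aperiodic version, run $D$ pairs with independent randomness, starting their rounds at the $D$ different residues modulo $D$. Once all have started, exactly one pair reaches the last layer at each time $t$. Replace its second coin by an independent label attached to $t$. The label is *keep*, *slow* or *fast*, with probabilities $1/2,1/4,1/4$, and the last two both mean swap.

If $t$ is labelled slow and $t+1$ fast, the walker leaving $h'$ at $t$ takes duration 4, and the one leaving at $t+1$ takes duration 2. They arrive at times $t+4$ and $t+3$, so each becomes the fresh carrier of the other's pair. All other moves take duration 3. Different pairs never occupy the same layer at the same time, so there is still no collision.

The labels at $t-1$, $t$ and $t+1$ are independent of the past of a walker that reaches the last layer at $t$. Given a swap, the durations $2,3,4$ therefore have probabilities $1/8,3/4,1/8$, as required. Claim (2) remains true when $\mathcal G$ also contains the histories of the other pairs, since these do not depend on the omitted lanes and values. So all $2D$ walkers follow $P$.

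Finally we correct the start. Fix $T$ and observe the walkers during $T$ steps from time $nD+1$. As $n\to\infty$, the law of each walker's window converges to that of the chain with the prescribed equilibrium start. Any subsequential limit of the joint laws is the required coupling. □

### 4.4 No computable condition exists

Theorem 2 and Lemmas 3 and 4 give the main result.

**Theorem 3** *No algorithm distinguishes the two cases in (a), and none distinguishes the two cases in (b), even when one of the two is promised and $|I|$ is bounded by an absolute constant.*

*(a) Let $k=2$, and let the input be an irreducible periodic chain with an equilibrium start.*

- *Offline 0-DPkA is sustainable.*
- *For some $\gamma>0$, all large $T$ and every mechanism, with probability at least $1-e^{-\gamma T}$ there are $t$ and $x$ with $b_t(x)\geqslant1-e^{-\gamma T}$. In particular, no finite budget is sustainable.*

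*(b) Let $k$ be the constant $2D$, and let the input be a stationary, irreducible, aperiodic chain.*

- *Offline 0-DPkA is sustainable.*
- *For some $\gamma>0$, all large $T$ and every mechanism, the loss is at least $\ln 2$ with probability at least $1-e^{-\gamma T}$.*

*Proof* Both chains are computable from the instance, and their sizes depend only on $d$. If the instance has no solution, Lemma 4 and Theorem 2 give the first case. Otherwise Lemma 3 and Theorem 2 give the second. For $k=2$, a loss of at least $\gamma T$ means that one of two reported interests has posterior at least $1-e^{-\gamma T}$. An algorithm distinguishing the cases would thus decide Post's problem. □

**Corollary 1** *For every fixed $k\geqslant2$, $k$-separability of a finite rational Markov chain with a given initial distribution is undecidable. For $k=2D$, it is undecidable for stationary, irreducible, aperiodic chains.*

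*Proof* Lemmas 3 and 4 cover $k=2$ and the second statement. For general $k$, add $k-2$ absorbing states to the periodic version, each with initial probability $1/k$. In any non-colliding coupling, each new state holds exactly one walker. The two remaining walkers, in random order, are non-colliding copies of the original chain. Conversely, such a pair can be extended by $k-2$ absorbed walkers and randomly permuted. □

Together with Section 3.2, Theorem 3 also shows that no computable function of the chain bounds the first length at which offline 0-DPkA fails.

## 5 Online mechanisms with a positive budget

Theorem 1 might suggest that the least online budget can be computed. This section shows that it cannot even be approximated. A positive budget allows small differences among the posteriors, and these differences can store the vector $uM_w$.

**Theorem 4** *Let $k$ be the constant $2d$ and fix any $\epsilon_0>0$. Consider irreducible periodic chains, with $|I|$ bounded by an absolute constant, that start uniformly on one cyclic class. No algorithm distinguishes those for which online $\epsilon_0$-DPkA is sustainable from those for which no finite online budget is sustainable.*

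*Proof* Each station is a pair (block, lane), with lanes in $\mathbb Z_d$. The chain starts uniformly on the $2d$ stations of blocks $A_0$ and $A_1$. Its moves are given in Table 3, where $m(q)$ is the $q$th row sum of $M$. Moves out of $R$ and $C$ are single transitions. All others have duration 2 and use their own corridors. For small $\eta$ all listed probabilities are positive, and the chain is irreducible with period 7.

**Table 3** Moves of the online construction ($r$ ranges over all lanes)

| From | To | Probability |
|---|---|---|
| $(A_c,q)$ | $(R,q+c)$ or $(C,q)$ | $1/2$ each |
| $(R,q)$ | $(E_1,r)$ | $M(q,r)/2$ |
| $(R,q)$ | $(E_2,r)$ | $(1-m(q)/2)/d$ |
| $(C,q)$ | $(E_3,r)$ or $(E_4,r)$ | $1/(2d)$ each |
| $(E_1,q)$ | $(E_5,q)$ | $1$ |
| $(E_2,q)$ | $(E_5,r)$ or $(E_6,r)$ | $1/(2d)$ each |
| $(E_3,q)$ | $(E_6,q)$ | $1$ |
| $(E_4,q)$ | $(E_6,r)$ or $(E_7,r)$ | $1/(2d)$ each |
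| $(E_5,q)$ | $(A_0,q)$ or $(A_1,q)$ | $1/2$ each |
| $(E_6,q)$ or $(E_7,q)$ | $(A_0,q)$ or $(A_1,q+1)$ | $1/2$ each |

*First suppose that the instance has no solution.* The *outline* of a trajectory records its blocks and the lane increment of each move of duration 2. An outline confines the trajectory to $d$ states at each time. The client maintains its real outline and one dummy outline, and reports the $2d$ states they allow.

Given its outline, a walker in $E_2$, $E_3$ or $E_4$ has a uniform lane. By induction, a walker in $R$ has lane distribution $uM_w\Pi^c/Z(w)$ for some $w$ and $c$. It moves to $E_1$ with probability $Z(wc)/(2Z(w))\geqslant1/2$.

Start the outlines in different blocks. At each move, couple their conditional laws so that the blocks stay different:

- From $A_0,A_1$, or from two of $E_5,E_6,E_7$, make opposite fair choices.
- From $R,C$, avoid the pair $(E_2,E_3)$. Each of these destinations has probability at most $1/2$.
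- From $E_2,E_4$, avoid sending both to $E_6$. Each goes there with probability $1/2$.
- From $E_1,E_3$ or $E_1,E_4$, no conflict is possible.

Choose these couplings without regard to which outline is real. The client observes its own move and samples the dummy move from the conditional law of the coupling. This mechanism is online.

The ordered pair of outlines has a symmetric law. Given the unordered pair, each outline is therefore real with probability $1/2$. The dummy depends on the real trajectory only through its outline, so it reveals nothing further about the lanes.

Given an outline, the weight of a lane sequence is proportional to a product of entries of the matrices used out of $R$ and $C$, with rotations in between. Within each such matrix, entries differ by a factor of at most $\rho$, where $\rho\to1$ as $\eta\to0$. The total weight before time $t$, and the total weight after it, each vary by a factor of at most $\rho$ with the lane at time $t$. Every reported interest thus has posterior between $\rho^{-2}/(2d)$ and $\rho^2/(2d)$. Fixing $\eta$ so that $\rho^4\leqslant e^{\epsilon_0}$ gives $\epsilon_0$-DPkA at every length.

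*Now suppose that the instance has a solution.* Fix a word $w$ of length $N$, let $T=7N-1$, and take an online mechanism with a finite budget. By Lemma 2(c), along every move of duration 2 the reports form $k$ disjoint paths.

We claim that no report meets both blocks of one of the pairs $(E_2,E_1)$, $(E_2,E_3)$ or $(E_4,E_3)$. Suppose that it contains $x$ from the first block and $y$ from the second. The only move from $y$ ends at a station that $x$ can also move to. The mechanism is online and $x$ has positive posterior. So with positive probability the user is at $x$ and then makes that move. The paths from $x$ and $y$ would then meet, a contradiction.

Consider the event that the real stream visits the blocks

$$A_{1-w_1},C,E_3,E_6,\ \dots,\ A_{1-w_N},C,E_3,E_6 .$$

It has probability $8^{-N}$, and we show that it determines the transcript.

The first report must be all of $A_0\cup A_1$. Whenever the user is in $E_3$, the claim and the size $k=2d$ force the report $E_1\cup E_3$, which leads to $E_5\cup E_6$. The moves from $E_5\cup E_6$ to $A_0\cup A_1$ form a single bipartite cycle, as do those from $A_0\cup A_1$ to $R\cup C$. Each cycle has just two perfect matchings, both of which send whole blocks to whole blocks. The user's move selects one of them.

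A trajectory that agrees with this transcript and starts in $A_{w_1}$ must visit

$$A_{w_1},R,E_1,E_5,\ \dots,\ A_{w_N},R,E_1,E_5 .$$

Such trajectories have total probability $8^{-N}Z(w)$. At time 1, the posterior of block $A_{w_1}$ is therefore at most $Z(w)$ times that of block $A_{1-w_1}$. Both blocks have $d$ states, so the loss is at least $\ln(1/Z(w))$. By Lemma 1 this is unbounded, and no finite budget is sustainable. □

## 6 Related work

The closest work is that of Wang et al. [18], who introduced DPkA and solved it for one query. Chen and Pang [7] studied attacks based on query dependency, and Shaham et al. [16] studied attacks on consecutive sets of dummy locations. Guarantees under Markov correlation have been obtained by suppression [10], by perturbation [4, 19], and by requesting additional items [20]. These works design mechanisms or bound their cost. They do not address whether the existence of a mechanism with a prescribed report size is decidable.

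Non-colliding copies of a process are studied in probability as shy couplings [3] and, when the walkers take turns, as avoidance couplings [1, 2]. Infeld [11] gave a polynomial-time test for a Markovian class of avoidance couplings on graphs. The elimination procedure behind Theorem 1 is of the same kind, and we claim no novelty for that technique. Corollary 1 concerns arbitrary couplings with simultaneous moves. To our knowledge, their undecidability has not been shown before.

Threshold problems for probabilistic automata are undecidable [14], even in fixed dimension [5]. Lemma 1 uses the classical quadratic encoding of Post's problem and Turakainen's embedding into positive matrices [17]. It also amplifies a violation by repetition, in the manner of Blondel and Tsitsiklis [6]. Related reductions give undecidability for probabilistic opacity [15] and for the total variation threshold of hidden Markov models [12]. Chistikov et al. [8] proved undecidability and inapproximability for likelihood ratios of labelled Markov chains, with consequences for verifying differential privacy. All these results analyse a given system with hidden states. Theorems 3 and 4 instead concern the existence of any mechanism for a source that has no hidden state.

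## 7 Conclusion

For Markov query streams of unbounded length, the condition of [18] for perfect anonymity extends to a decidable condition for online clients. No decidable condition exists for offline clients, even with one dummy per query when the starting phase is known. For suitable fixed $k$, the least sustainable budget cannot be approximated for either kind of client.

These are worst-case results about specially built chains, and every fixed length remains a linear program. We have not settled offline anonymity for stationary aperiodic chains with $k=2$, or positive online budgets for small $k$ or for stationary aperiodic chains. The results do show that any general method for computing the optimal sustainable budget must restrict the model of dependence or relax the guarantee.
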